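# Dimension-Free Quantum Policy Gradient with Optimal Horizon Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum policy gradient algorithms gain a quadratic factor in precision, but their query complexity grows with the Euclidean length of the log-policy gradient. For Gaussian kernel policies, this costs the square root of the action dimension. This paper strengthens the quantum actor-critic theorem of Bossens, Bharti and Thompson in two ways: an operator norm replaces the Euclidean length, and the true policy gradient is estimated with an arbitrary critic or with none. The main construction drives a whole episode from one Gaussian vector without changing the distribution of the trajectory. If the log-policy gradient is $\ell$-sub-Gaussian, then $\tilde O(\ell r_{\max}(1-\gamma)^{-3/2}/\epsilon)$ episodes give $\ell_\infty$ error $\epsilon$, and the dimension enters only through logarithms. We prove matching quantum and classical lower bounds. We also show that no black-box mean estimator on on-policy trajectories can remove the dimension factor. Finally, we reduce the horizon factor of numerical quantum policy gradient from $T^2$ to $\sqrt T$, going beyond a conjecture of Jerbi, Cornelissen, Ozols and Dunjko.

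## 1 Introduction

In reinforcement learning (RL), interaction with the environment is often the dominant cost. When the environment can be queried in superposition, a policy gradient can be estimated to error $\epsilon$ from a number of episodes proportional to $1/\epsilon$ instead of $1/\epsilon^2$. Jerbi et al. (2023) showed this for numerical and analytical estimators. Bossens, Bharti and Thompson (2024), henceforth BBT, extended the approach to kernel policies with vector-valued actions. Their quantum actor-critic theorem also replaces the range of the return by the deviation of a critic from a baseline.

Three issues remain. First, the analytical algorithms inherit the trace of a covariance matrix from the mean estimator of Cornelissen et al. (2022), so they become more expensive as action dimensions are added. Second, the actor-critic algorithm estimates a direction defined by the critic, which need not be the policy gradient if the critic is inaccurate. Third, neither paper gives lower bounds.

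Later work has improved the logarithmic factors in multivariate mean estimation (Tang, 2025) and used quantum mean estimation within natural policy gradient (Xu and Aggarwal, 2025). There are also faster tabular algorithms, whose cost grows with the number of states (Doriguello, 2026). To our knowledge, the bounds of Jerbi et al. and BBT remain the best stated for the problem considered here.

### 1.1 Using exploration noise as a query register

A mean estimator treats the trajectory as a sample from a fixed source. An agent has more control, because it generates its own exploration noise. We use this control to correlate all the actions of an episode with one Gaussian vector in parameter space, called the *seed*.

Averaged over the seed, the trajectory has exactly its on-policy distribution. Given the trajectory, the mean of the seed is exactly the sum of the log-policy gradients. The policy gradient is therefore the correlation between a scalar, the return, and a vector that the agent chooses before the episode starts. Such a correlation can be read out by phase estimation on all coordinates at once.

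### 1.2 Overview of the contributions

- Section 4 constructs the seed for any differentiable policy. The construction is causal and uses no knowledge of the environment.
- Section 5 gives the read-out subroutine. It also reduces the factor $T^2$ in numerical quantum policy gradient to $\sqrt T$ (Theorem 5.1). Jerbi et al. (2023, Section 5) conjectured a reduction to $T$.
- Section 6.2 proves the main result, a dimension-free quantum actor-critic theorem for arbitrary critics (Theorem 6.2).
- Section 6.3 shows that this result is optimal up to logarithms in the worst case (Theorem 6.3). It also proves a $\sqrt d$ separation from on-policy mean estimation (Theorem 6.4).

**Table 1.** Episodes needed for $\ell_\infty$ error $\epsilon$, omitting logarithms and a common factor $1/\epsilon$. Here $H=1/(1-\gamma)$ and $T_*=\min\{T,H\}$. The other symbols are defined in Sections 2–5. One can always take $\sigma_Q\le\Delta_Q$, $\Lambda_F\le HB_2^2$ and $\ell=O(B_2)$, with $B_2\le d^{\xi(p)}B_p$.

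| Setting | Jerbi et al.; BBT | This paper |
|---|---|---|
| Exact critic | $d^{\xi(p)}B_p\Delta_QH$ | $\sigma_Q\sqrt{H\Lambda_F}$ |
| Arbitrary critic | no guarantee for $\nabla V$ | $\sigma_Q\sqrt{H\Lambda_F}+\sigma_Z\sqrt\Lambda$ |
| No critic | $d^{\xi(p)}B_p\,T\,r_{\max}H$ | $\ell\sqrt{T_*}\,r_{\max}H$ |
| No critic, isotropic Gaussian kernel policy | $\sqrt A\,\ell\,T\,r_{\max}H$ | $\ell\sqrt{T_*}\,r_{\max}H$ |
| Representer Raw-PQC | $\sqrt{NAk}\,T^2r_{\max}H$ | $\sqrt{\min\{Ak,1/p_0\}\,T}\,r_{\max}H$ |
| Smooth black-box policy | $\sqrt d\,D\,T^2r_{\max}H$ | $\sqrt d\,D\sqrt T\,r_{\max}H$ |

## 2 Preliminaries

### 2.1 Markov decision processes and policy gradients

We consider a Markov decision process (MDP) with finite state and action spaces, initial distribution $d_0$, transition probabilities $P$, rewards $|r(s,a)|\le r_{\max}$, discount $\gamma\in(0,1)$ and horizon $T$. The state may include the time step. Put $H=1/(1-\gamma)$. A trajectory $\tau=(s_t,a_t)_{t<T}$ has return $R=\sum_{t<T}\gamma^tr(s_t,a_t)$, and $V=\mathbb E[R]$.

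The policy $\pi_\theta$ is differentiable in $\theta\in\mathbb R^d$. Its *score* is $\psi(s,a)=\nabla\log\pi_\theta(a|s)$, set to zero where $\pi_\theta(a|s)=0$. Then $\nabla\pi_\theta=\pi_\theta\psi$ and $\mathbb E_a\psi(s,a)=0$, where $\mathbb E_a$ averages over $a\sim\pi_\theta(\cdot|s)$. Writing $\psi_t=\psi(s_t,a_t)$, the REINFORCE identity is
$$\nabla V=\mathbb E[R\,\Psi],\qquad \Psi=\sum_{t<T}\psi_t .$$
The Fisher matrix at $s$ is $F(s)=\mathbb E_a[\psi\psi^\top]$. Let $\Lambda_F$ satisfy
$$\sum_{t<T}\gamma^tF(s_t)\preceq\Lambda_F I$$
on every trajectory of positive probability. We also write $B_p\ge\max_{s,a}\|\psi(s,a)\|_p$ and $\xi(p)=\max\{0,\frac12-\frac1p\}$.

A *critic* is any known function $\hat Q(s,a)$. Put $\hat V(s)=\mathbb E_a\hat Q(s,a)$, $\hat A=\hat Q-\hat V$ and $\hat A_t=\hat A(s_t,a_t)$. The critic defines a direction and a residual,
$$g_{\hat Q}=\sum_{t<T}\gamma^t\,\mathbb E[\hat A_t\psi_t],\qquad Z_{\hat Q}=R-\hat V(s_0)-\sum_{t<T}\gamma^t\hat A_t .$$
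The residual is the discounted sum of the temporal-difference errors $r(s_t,a_t)+\gamma\hat V(s_{t+1})-\hat Q(s_t,a_t)$, with $\hat V(s_T)=0$. We use upper bounds
$$\sigma_Q^2\ge(1-\gamma)\sum_{t<T}\gamma^t\,\mathbb E[\hat A_t^2],\qquad \sigma_Z^2\ge\operatorname{Var}(Z_{\hat Q}).$$
If $|\hat Q(s,a)-b(s)|\le\Delta_Q$ for some baseline $b$, then $\sigma_Q=\Delta_Q$ is admissible. So is the quantity called $\sigma_Q$ by BBT. As in their work, such bounds are inputs to the algorithm.

### 2.2 The quantum-classical setup

The environment is accessed through the oracles
$$O_{d_0}|0\rangle=\sum_s\sqrt{d_0(s)}\,|s\rangle,\qquad O_R|s,a\rangle|0\rangle=|s,a\rangle|r(s,a)\rangle,$$
$$O_P|s,a\rangle|0\rangle=|s,a\rangle\sum_{s'}\sqrt{P(s'|s,a)}\,|s'\rangle,$$
together with their inverses and controlled versions. An *episode* consists of $O(T)$ calls. The policy is known, and operations that do not depend on the environment are not counted.

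An estimate is *$\epsilon$-correct* if its $\ell_\infty$ error is at most $\epsilon$. The notation $\tilde O(n)$ stands for $O(1+n)$ times a polylogarithm in the displayed parameters, $d$ and $1/\delta$, where $\delta$ is the failure probability.

## 3 Background

### 3.1 Quantum actor-critic

Theorem 6.2 of BBT gives the query complexities
$$\tilde O\!\left(\frac{d^{\xi(p)}B_p\Delta_QH}{\epsilon}\right)\qquad\text{and}\qquad\tilde O\!\left(\frac{d^{\xi(p)}\sigma_{\nabla_p}\sigma_QH}{\epsilon}\right).\tag{1}$$
Here $\sigma_{\nabla_p}$ is the $p$-norm of the vector of standard deviations of the score, and the second bound requires further moment assumptions. Both follow by bounding the trace of the covariance of $\hat A\psi$ under the occupancy distribution. The vector being estimated is $g_{\hat Q}$. It equals $\nabla V$ for an exact critic or an exact compatible fit, but not in general.

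### 3.2 Quantum estimation of means and gradients

A unitary *prepares* a finite random variable if measuring one register of its output on $|0\rangle$ gives that variable. Calls to a unitary include controlled and inverse calls.

**Lemma 3.1. Scalar means (Theorem 1.1 in Kothari and O'Donnell, 2023).** Let a unitary prepare a real random variable $W$. For any fixed failure probability, $O(n)$ calls give an estimate of $\mathbb E W$ with error at most $\sqrt{\operatorname{Var}W}/n$.

**Lemma 3.2. Vector means (Theorem 3.4 in Cornelissen et al., 2022).** Let a unitary prepare $X\in\mathbb R^d$ with $\operatorname{Tr}\operatorname{Cov}X\le\sigma^2$. Then $\tilde O(\sigma/\epsilon)$ calls give an $\epsilon$-correct estimate of $\mathbb E X$ with probability at least $1-\delta$.

**Lemma 3.3. Gevrey functions (Theorem 3.8 in Cornelissen, 2019).** Let $f:\mathbb R^d\to\mathbb R$ satisfy $|\partial_\alpha f|\le\frac12c^m\sqrt{m!}$ everywhere, for all $m\ge0$ and $\alpha\in[d]^m$. For $\epsilon<c$, an $\epsilon$-correct estimate of $\nabla f$ at a given point is obtained with probability at least $2/3$ from $\tilde O(c\sqrt d/\epsilon)$ calls to the phase oracle $|\theta\rangle\mapsto e^{if(\theta)}|\theta\rangle$.

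### 3.3 Sub-Gaussian comparison

**Lemma 3.4. Gaussian coupling (Corollary 1.2 in van Handel, 2025).** There is a universal constant $c_0$ with the following property. Let $X\in\mathbb R^n$ be centred, with $\mathbb P(|\langle u,X\rangle|>z)\le2e^{-z^2/2}$ for all unit vectors $u$ and all $z\ge0$. Then $X$ can be coupled with $\zeta\sim\mathcal N(0,I_n)$ so that $X=c_0\,\mathbb E[\zeta|X]$.

## 4 Seeded kernel policies

We first attach a Gaussian seed to a single action, and then merge the seeds of an episode into one.

### 4.1 Seeding an action

**Definition 4.1. Seeding.** A seeding of $\pi_\theta$ consists of matrices $C(s)\succeq0$ and action distributions $q(\cdot|s,g)$, indexed by $g\in\mathbb R^d$, such that for $g\sim\mathcal N(0,C(s))$,
$$\mathbb E[q(a|s,g)]=\pi_\theta(a|s),\qquad\mathbb E[g\,q(a|s,g)]=\nabla\pi_\theta(a|s).\tag{2}$$
Its parameters are numbers $\ell,\Lambda>0$ such that $C(s)\preceq\ell^2I$ for all $s$, and $\sum_{t<T}C(s_t)\preceq\Lambda I$ on every trajectory of positive probability.

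Eq. (2) says that $\mathbb E[g|a]=\psi(s,a)$, so $F(s)\preceq C(s)$ by Jensen's inequality. The choice $\Lambda=T\ell^2$ is always admissible.

We treat two policy classes of BBT explicitly. Both have $N$ centres $c_i$ and $A$ action dimensions of $k$ bits each.

The *Gaussian quantum kernel policy* (Gauss-QKP) draws from $\mathcal N(\sum_i\beta_i\kappa(s,c_i),\Sigma)$, where $\kappa$ is a real kernel and $\theta=\beta\in\mathbb R^{NA}$. We model finite precision by applying a fixed rounding map to the draw, and write $\kappa(s,:)=(\kappa(s,c_i))_{i\le N}$.

The *Representer Raw-PQC* is a parametrised quantum circuit with $d=NAk$ angles and the following action distribution. Centre $i$ is selected with a probability $w_i(s)$ that does not depend on $\theta$. The action bits are then independent, with means $p_{ij}=\sin^2(\theta_{ij}/2)$. If no centre is selected, the action is zero. The Kronecker circuit of BBT has $w_i(s)=\delta_{s,c_i}$, and their inner product circuit without bias rotations has $w_i(s)=\kappa(s,c_i)/N$.

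**Lemma 4.1. Existence of seedings.**

**a)** The Gauss-QKP has a seeding with $C(s)=\kappa(s,:)\kappa(s,:)^\top\otimes\Sigma^{-1}$.

**b)** If $\mathbb E_ae^{\langle u,\psi(s,a)\rangle}\le e^{u^\top\Gamma(s)u/2}$ for all $s$ and $u$, then there is a seeding with $C(s)=c_0^2\Gamma(s)$. In particular, every policy has a seeding with $\ell=c_0B_2$.

**c)** A Representer Raw-PQC satisfies $\operatorname{Tr}F(s)\le Ak$. If all $p_{ij}\in[p_0,1-p_0]$, it has a seeding with $\ell=c_0/\sqrt{2p_0}$.

*Proof.* **a)** Put $J=\kappa(s,:)^\top\otimes\Sigma^{-1/2}$. The action is a fixed function of $J\theta+\zeta$ with $\zeta\sim\mathcal N(0,I_A)$. Differentiating the Gaussian density gives $\nabla\pi_\theta(a|s)=\mathbb E[\mathbf 1\{\text{action}=a\}J^\top\zeta]$. Take $g=J^\top\zeta$, and let $q$ be the conditional law of the action given $g$.

**b)** The hypothesis forces $\psi$ to lie in the range of $\Gamma(s)$. On that range, $X=\Gamma(s)^{-1/2}\psi$ satisfies the assumption of Lemma 3.4 by the Chernoff bound. Take the resulting pair $(X,\zeta)$, and draw $a$ from its conditional law given $X$, conditionally independently of $\zeta$. Since $X$ is a function of $a$, the vector $g=c_0\Gamma(s)^{1/2}\zeta$ satisfies $\mathbb E[g|a]=\mathbb E[g|X]=\psi(s,a)$. The conditional law of $a$ given $g$ therefore satisfies (2). By Hoeffding's lemma, $\Gamma(s)=B_2^2I$ is always admissible.

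**c)** Let $\tilde\psi$ be the score of the pair (centre, action), so that $\psi=\mathbb E[\tilde\psi|a]$. Given centre $i$, it has at most $Ak$ non-zero coordinates. These are the independent centred variables
$$\frac{p_{ij}'\,(a_j-p_{ij})}{p_{ij}(1-p_{ij})},\qquad\text{where }(p'_{ij})^2=p_{ij}(1-p_{ij}),$$
taken to be zero if $p_{ij}\in\{0,1\}$. Each has variance at most 1, which gives the trace bound. If $p_{ij}\in[p_0,1-p_0]$, each ranges over an interval of length at most $\sqrt{2/p_0}$. Hoeffding's lemma and Jensen's inequality then give the hypothesis of b) with $\Gamma(s)=I/(2p_0)$. ∎

### 4.2 Seeding a trajectory

The seed of an episode must be chosen in advance, whereas the matrices $C(s_t)$ depend on states that have not yet been seen. The next lemma handles this by spending the seed gradually. It is a Gaussian bridge with adaptively chosen increments, related to sequential comparison arguments for the convex order (e.g. Davis and Power, 2026). Parameter-space exploration (Sehnke et al., 2010) also uses one random vector per episode. Here, however, the trajectory law of the given policy is preserved exactly.

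**Lemma 4.2. Causal seed lemma.** Given a seeding, there is a randomised history-dependent policy with an input $G\in\mathbb R^d$, called the *probing policy*, which does not depend on $d_0$, $P$ or $r$ and has the following property. If $G\sim\mathcal N(0,2\Lambda I)$, then its trajectory $\tau$ has the same law as under $\pi_\theta$, and
$$\mathbb E[G\mid\tau]=\Psi(\tau).$$

*Proof.* Start with $u_0=G$ and $M_0=2\Lambda I$. On observing $s_t$, put $C_t=C(s_t)$ and $M_{t+1}=M_t-C_t$. If $M_{t+1}\not\succeq\Lambda I$, follow $\pi_\theta$ from then on. Otherwise draw
$$g_t\sim\mathcal N\big(C_tM_t^{-1}u_t,\;C_t-C_tM_t^{-1}C_t\big),\qquad a_t\sim q(\cdot|s_t,g_t),\tag{3}$$
and set $u_{t+1}=u_t-g_t$. The covariance in (3) is positive semidefinite because $C_t\preceq M_t$.

Let $\mathcal F_t$ be generated by $s_0,g_0,a_0,\dots,s_t$. We show by induction that the state-action history up to $s_t$ has its on-policy law, and that $u_t\sim\mathcal N(0,M_t)$ given $\mathcal F_t$. Both statements hold at $t=0$.

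Suppose they hold at $t$. By the definition of $\Lambda$, the fallback to $\pi_\theta$ has probability zero at this step. Given $\mathcal F_t$, the pair $(g_t,u_t)$ is centred Gaussian, and (3) gives
$$\operatorname{Cov}(g_t)=\operatorname{Cov}(g_t,u_t)=C_t .$$
Hence $g_t$ and $u_{t+1}$ are conditionally independent, with laws $\mathcal N(0,C_t)$ and $\mathcal N(0,M_{t+1})$. By (2), $a_t$ has conditional law $\pi_\theta(\cdot|s_t)$. The pair $(a_t,s_{t+1})$ is generated from $(s_t,g_t)$ and fresh randomness, so revealing $g_t,a_t,s_{t+1}$ leaves the law of $u_{t+1}$ unchanged. This completes the induction.

The joint law of $(s_t,g_t,a_t)_{t<T}$ is therefore
$$d_0(s_0)\prod_{t<T}\mathcal N(0,C(s_t))(dg_t)\,q(a_t|s_t,g_t)\prod_{t<T-1}P(s_{t+1}|s_t,a_t).$$
By (2), $\mathbb E[g_t|\tau]=\psi_t$. The induction also gives $\mathbb E[u_T|\tau]=0$. Since $G=u_T+\sum_tg_t$, the claim follows. ∎

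## 5 Numerical policy gradient

### 5.1 Central differencing on the hypercube

The following subroutine reads out a correlation with random signs. It is assembled from known ideas: parallel phase read-out (Jordan, 2005), high-order central differences (Gilyén et al., 2019), iterative phase estimation (Kitaev, 1995), and the extraction of the linear part of a function from the noise semigroup (Pisier, 1982). We use it only as a tool, and prove the form that we need.

**Lemma 5.1. Correlation with signs.** Let $U$ be controlled by $x\in\{\pm1\}^d$ and prepare a real random variable $Y_x$. Write $Y$ for $Y_x$ with $x$ uniform, and suppose $\operatorname{Var}Y\le\sigma^2$. Then $\tilde O(\sigma/\eta)$ calls to $U$ give an $\eta$-correct estimate of $c=\mathbb E[Yx]$ with probability at least $1-\delta$.

*Proof.* Rescale so that $\sigma=1$. Then $|c_j|\le1$, and we may assume $\eta<1$. Subtract from $Y_x$ an independent copy of $Y$ with its own uniform signs. This preserves $c$ and gives $\mathbb E Y^2\le2$. Let $f(x)=\mathbb E Y_x$, and let $f^{=\nu}$ be its Fourier–Walsh component of degree $\nu$. Then $\|f\|_2\le\sqrt2$ and $f^{=1}(x)=\langle c,x\rangle$.

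*Isolating the linear part.* For $l=\pm1,\dots,\pm m$, put
$$\rho_l=\frac l{2m},\qquad\omega_l=\frac{2m\,(-1)^{l+1}(m!)^2}{l\,(m+l)!\,(m-l)!},\qquad w=\sum_l|\omega_l|\le4m(1+\ln m).$$
Differentiating the Lagrange interpolation formula at zero gives $\sum_l\omega_l\rho_l^\nu=\mathbf 1\{\nu=1\}$ for $0\le\nu\le2m$. For $\nu>2m$, this sum has absolute value at most $w4^{-m}$.

Given $x$, draw $l$ with probability $|\omega_l|/w$. Then draw independent signs $y_j$ with means $\rho_lx_j$, and output $W_x=w\operatorname{sign}(\omega_l)Y_y$. The mean of this variable is
$$\bar W(x)=\sum_\nu\Big(\sum_l\omega_l\rho_l^\nu\Big)f^{=\nu}(x).$$
For uniform $x$, the vector $y$ is uniform as well. Together with Parseval's identity, this gives
$$\|\bar W-f^{=1}\|_2\le\sqrt2\,w4^{-m},\qquad\mathbb E_x\operatorname{Var}W_x\le2w^2 .$$
Let $L=\lceil\log_2(1/\eta)\rceil$, and choose $m=O(\log(2/\eta))$ so that $2^L\|\bar W-f^{=1}\|_2\le0.01$.

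*Preparing a phase state.* Fix $t\in\{1,2,4,\dots,2^L\}$ and prepare the uniform superposition over $x$. Run Lemma 3.1 on $W_x$, with measurements deferred, $n=\lceil150\,tw\rceil$ and failure probability $10^{-4}$. Multiply by $e^{it\hat W}$, where $\hat W$ is the estimate, and undo the estimator. Since $x$ serves only as a control, the distance of the result from
$$\bigotimes_{j=1}^d\frac{e^{itc_j}|{+1}\rangle+e^{-itc_j}|{-1}\rangle}{\sqrt2}\otimes|0\rangle$$
equals
$$\Big(\mathbb E\big|e^{it\hat W}-e^{it\langle c,x\rangle}\big|^2\Big)^{1/2}\le2\sqrt{10^{-4}}+\frac{\sqrt2\,tw}{n}+t\|\bar W-f^{=1}\|_2\le0.04 .$$

*Reading the phases.* Every single-qubit Pauli expectation is therefore within $0.08$ of its ideal value. Measure all qubits in the Pauli $X$ basis on $O(\log(d(L+1)/\delta))$ copies, and do the same in the Pauli $Y$ basis. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ this gives $\cos2tc_j$ and $\sin2tc_j$ to within $0.1$ for all $j$ and $t$. It therefore gives $2tc_j$ modulo $2\pi$ to within $0.2$.

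At $t=1$, this determines $c_j$ to within $0.1$, because $|2c_j|\le2$. If $c_j$ is known to within $0.1/t$, then $4tc_j$ is known to within $0.4$. The measurement at $2t$ is then unambiguous and halves the error. The final error is at most $\eta$, and the number of calls is $O(2^Lw\log(d(L+1)/\delta))$. ∎

### 5.2 Square-root horizon dependence for black-box policies

For a general circuit policy, the score may be hard to compute. The numerical algorithms of Jerbi et al. and BBT only run the policy at different parameter values. The next theorem improves their bound in this same model. Its key step is the inequality of Glaeser (1963) for non-negative functions.

**Theorem 5.1. Numerical quantum policy gradient.** Suppose that $\sum_a|\partial_\alpha\pi_\theta(a|s)|\le D^m$ for all $\theta\in\mathbb R^d$, all $s$, all $m\ge1$ and all $\alpha\in[d]^m$. Then an $\epsilon$-correct estimate of $\nabla V$ is obtained with probability at least $1-\delta$ from
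$$\tilde O\!\left(\frac{\sqrt{dT}\,D\,r_{\max}H}{\epsilon}\right)$$
episodes, using the policy only as a black box.

*Proof.* The derivative bounds extend $\pi_\theta(a|s)$ to an entire function of $\theta$. We claim that for all $x,y\in\mathbb R^d$,
$$\sum_a|\pi_{x+iy}(a|s)|\le e^{6v^2},\qquad v=D\|y\|_1 .\tag{4}$$
Assume $v>0$ and put $p_a(z)=\pi_{x+zy/v}(a|s)$. Then $\sum_a|p_a^{(m)}(0)|\le1$ for every $m$. The left side of (4) is $\sum_a|p_a(iv)|\le e^v$, which settles the case $v\ge1$.

Now let $v<1$. The numbers $K_a=\sum_{m\ge0}|p_a^{(m+2)}(0)|/m!$ bound $|p_a''|$ on the unit disc, and $\sum_aK_a\le e$. Write $p=p_a(0)$ and $p'=p_a'(0)$. For $0<u\le1$, the inequalities $p_a(\pm u)\ge0$ give $|p'|\le p/u+K_au/2$. If $p>0$, the choice $u=\sqrt{p/(p+K_a)}$ yields $p'^2\le\frac94p(p+K_a)$. Hence
$$|p+ivp'|\le p+\frac{v^2p'^2}{2p}\le p+\frac98v^2(p+K_a).$$
If $p=0$, then $p'=0$ and the resulting bound holds as well. Adding the Taylor remainder $K_av^2/2$ and summing over $a$ gives at most $1+v^2\big(\frac98(1+e)+\frac e2\big)\le1+6v^2$. This proves (4).

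Summing over trajectories one step at a time gives
$$|V(x+iy)|\le r_{\max}H\exp\big(6TD^2\|y\|_1^2\big).$$
For $\alpha\in[d]^m$, apply Cauchy's estimate to $V(x+\sum_{j\le m}z_je_{\alpha_j})$ on the polydisc of radius $(12TD^2m)^{-1/2}$. Since $m^m\le e^mm!$, we get
$$|\partial_\alpha V(x)|\le r_{\max}H\,(12eTD^2m)^{m/2}\le r_{\max}H\,(10D\sqrt T)^m\sqrt{m!}.$$
Lemma 3.3 thus applies to $V/(2r_{\max}H)$ with $c=10D\sqrt T$. If the rescaled tolerance is at least $c$, the zero vector is already a correct estimate. A sufficiently accurate phase oracle costs $\tilde O(1)$ episodes (Jerbi et al., 2023, proof of Theorem 3.1). Coordinatewise medians reduce the failure probability to $\delta$. ∎

Raw-PQC policies have $D\le1$ (Jerbi et al., 2023, Lemma 3.1), so this improves Theorem 5.1 of BBT by a factor $T^{3/2}$.

## 6 Analytical policy gradient

We first estimate REINFORCE-type expectations, then add a critic, and finally give lower bounds.

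### 6.1 Dimension-free REINFORCE

**Theorem 6.1. Correlation with the trajectory score.** Let $\pi_\theta$ have a seeding with parameter $\Lambda$. Let $Z$ be a known real function of the trajectory and its rewards, with on-policy variance at most $\sigma^2$. Then $\tilde O(\sigma\sqrt\Lambda/\epsilon)$ episodes give an $\epsilon$-correct estimate of $\mathbb E[Z\Psi]$ with probability at least $1-\delta$.

*Proof.* Let $\varphi$ be the standard normal density, and put
$$b=2\sqrt{\ln\big(2+2\sigma\sqrt{2\Lambda}/\epsilon\big)},\qquad\chi(z)=\max\{-1,\min\{1,z/b\}\}.$$
Given $x\in\{\pm1\}^d$, draw independent $\zeta_j$ with densities $(1+x_j\chi(z))\varphi(z)$. Run the probing policy with $G=\sqrt{2\Lambda}\,\zeta$, and let $Y_x=Z(\tau)$.

One episode prepares $Y_x$ exactly. To see this, integrate out the agent's private randomness. What remains is the probability that it answers $a_0,\dots,a_t$ when shown $s_0,\dots,s_t$. Ratios of consecutive such probabilities define a known policy $\pi^x(a_t|s_0,a_0,\dots,s_t)$ on finite sets, with the same trajectory law. Its action amplitudes are prepared by a unitary controlled on $x$ and the history, which we alternate with $O_R$ and $O_P$.

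For uniform $x$, the vector $\zeta$ is standard Gaussian and $\mathbb E[x_j|\zeta,\tau]=\chi(\zeta_j)$. Lemma 4.2 then gives
$$\operatorname{Var}Y\le\sigma^2,\qquad\mathbb E[Yx_j]=\mathbb E[Z\chi(\zeta_j)],\qquad\mathbb E[Z\Psi_j]=\sqrt{2\Lambda}\,\mathbb E[Z\zeta_j].$$
The variable $\zeta_j-b\chi(\zeta_j)$ is centred, and its second moment is $2\int_0^\infty u^2\varphi(u+b)\,du\le e^{-b^2/2}$. By Cauchy–Schwarz,
$$\big|\mathbb E[Z\Psi_j]-b\sqrt{2\Lambda}\,\mathbb E[Yx_j]\big|\le\sqrt{2\Lambda}\,\sigma e^{-b^2/4}\le\epsilon/2 .$$
Apply Lemma 5.1 with $\eta=\epsilon/(2b\sqrt{2\Lambda})$, and multiply its output by $b\sqrt{2\Lambda}$. ∎

### 6.2 Dimension-free quantum actor-critic

To include a critic, we use two classical devices. The critic term is averaged over actions, as in expected policy gradients (Ciosek and Whiteson, 2018). Its bias is then corrected by a trajectory-wise control variate (Cheng et al., 2019; Huang and Jiang, 2020). The correction depends on the unknown environment and cannot be averaged in the same way, so we estimate it with Theorem 6.1. Appendix A gives the pseudo-code.

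**Theorem 6.2. Dimension-free quantum actor-critic theorem.** Let $\epsilon>0$ and $\delta\in(0,1)$. Let $\pi_\theta$ be any differentiable policy, let $\ell,\Lambda$ be the parameters of any seeding of it, and let $\hat Q$ be any critic. Each of the following succeeds with probability at least $1-\delta$.

**a)** An $\epsilon$-correct estimate of $g_{\hat Q}$ is obtained from
$$\tilde O\!\left(\frac{\sigma_Q\sqrt{H\Lambda_F}}{\epsilon}\right)\text{ episodes.}$$

**b)** Whatever the accuracy of the critic, an $\epsilon$-correct estimate of $\nabla V$ is obtained from
$$\tilde O\!\left(\frac{\sigma_Q\sqrt{H\Lambda_F}+\sigma_Z\sqrt\Lambda}{\epsilon}\right)\text{ episodes.}$$

**c)** Without a critic, an $\epsilon$-correct estimate of $\nabla V$ is obtained from
$$\tilde O\!\left(\frac{r_{\max}H\sqrt{\min\{\Lambda,\ell^2H\}}}{\epsilon}\right)\text{ episodes.}$$

*Proof.* **a)** One episode prepares
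$$X(\tau)=\sum_{t<T}\gamma^t\,\mathbb E_a[\hat A(s_t,a)\psi(s_t,a)],\tag{5}$$
whose mean is $g_{\hat Q}$. For a unit vector $u$, Cauchy–Schwarz over pairs $(t,a)$ gives
$$\langle u,X\rangle^2\le\Big(\sum_t\gamma^t\mathbb E_a[\hat A(s_t,a)^2]\Big)\Big(\sum_t\gamma^tu^\top F(s_t)u\Big)\le\Lambda_F\sum_t\gamma^t\mathbb E_a[\hat A(s_t,a)^2] .$$
Taking the supremum over $u$ and then the expectation gives $\mathbb E\|X\|_2^2\le\Lambda_FH\sigma_Q^2$. Now apply Lemma 3.2.

**b)** Both $\psi_t$ and $\hat A_t$ have mean zero given the history up to $s_t$. Hence $\mathbb E[\hat A_t\psi_{t'}]=0$ for $t\ne t'$, and $\mathbb E[\hat V(s_0)\Psi]=0$. It follows that
$$\nabla V=\mathbb E[R\Psi]=g_{\hat Q}+\mathbb E[Z_{\hat Q}\Psi].$$
Estimate the two terms by a) and by Theorem 6.1, each with error $\epsilon/2$ and failure probability $\delta/2$.

**c)** Theorem 6.1 with $Z=R$ and $\sigma=r_{\max}H$ gives the bound involving $\Lambda$. For the other bound, the scores at different times are orthogonal and $F(s)\preceq\ell^2I$, so
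$$\big|\partial_j\mathbb E[r(s_t,a_t)]\big|=\Big|\mathbb E\Big[r(s_t,a_t)\sum_{t'\le t}\psi_{t',j}\Big]\Big|\le r_{\max}\ell\sqrt{t+1}.$$
By Jensen's inequality, $\sum_{t\ge0}\gamma^{t/2}\sqrt{t+1}\le(1-\sqrt\gamma)^{-3/2}\le(2H)^{3/2}$. Rewards from time $T'$ onwards therefore contribute at most $r_{\max}\ell(2H)^{3/2}\gamma^{T'/2}$ to each coordinate of $\nabla V$. This is at most $\epsilon/2$ for some $T'=\tilde O(H)$. Apply Theorem 6.1 to the MDP truncated at $\min\{T,T'\}$, with error $\epsilon/2$ and with $T'\ell^2$ in place of $\Lambda$. ∎

The estimator in a) also meets both bounds in (1) whenever they apply. Indeed, for every vector $v$, Jensen's inequality gives
$$\operatorname{Tr}\operatorname{Cov}X\le H\sum_t\gamma^t\,\mathbb E\|\hat A_t\psi_t-v\|_2^2 .$$
When $v$ is the occupancy mean, the right side is at most $H^2$ times the trace that BBT bound. Part a) itself needs none of their additional moment assumptions.

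**Corollary 6.1. Query complexity of kernel policies.**

**a)** For a Gauss-QKP, put $\ell=\max_s\|\kappa(s,:)\|_2/\sqrt{\lambda_{\min}(\Sigma)}$. The query complexity for $\nabla V$ is $\tilde O(\ell\sigma_QH/\epsilon)$ with an exact critic, and $\tilde O(\ell r_{\max}H\sqrt{\min\{T,H\}}/\epsilon)$ with no critic.

**b)** For a Gauss-QKP with the Kronecker kernel and distinct centres, suppose that no state is visited more than $m$ times in an episode. With no critic, the query complexity is $\tilde O(r_{\max}H\sqrt{m/\lambda_{\min}(\Sigma)}/\epsilon)$.

**c)** For a Representer Raw-PQC, the query complexity with no critic is $\tilde O(r_{\max}H\sqrt{T\min\{Ak,1/p_0\}}/\epsilon)$, where $p_0=\min_{i,j}\min\{p_{ij},1-p_{ij}\}$.

*Proof.* For a), Lemma 4.1a) allows $\Lambda=T\ell^2$ and $\Lambda_F=H\ell^2$. For b), the matrix $\sum_t\kappa(s_t,:)\kappa(s_t,:)^\top$ is diagonal with entries at most $m$, so $\Lambda=m/\lambda_{\min}(\Sigma)$ is admissible. For c), the bound involving $p_0$ follows from Lemma 4.1c). The other follows from Lemma 3.2, since $\mathbb E\|R\Psi\|_2^2\le(r_{\max}H)^2\,TAk$. ∎

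For isotropic $\Sigma$, the unrounded Gaussian score has root mean square length $\sqrt A\,\ell$ at a state that maximises $\|\kappa(s,:)\|_2$. This is the factor $\sqrt A$ in Table 1, which Corollary 6.1a) removes.

### 6.3 Optimality

The next theorem counts individual transition queries and allows arbitrary adaptive algorithms.

**Theorem 6.3. Quantum and classical lower bounds.** Let $H\ge2$, $h=\lfloor H\rfloor$, $T=3h$, $m\in\{1,\dots,h\}$ and $\ell>0$. Put $\Lambda=m\ell^2$, and suppose that
$$n_*=r_{\max}H\sqrt\Lambda/\epsilon$$
exceeds a sufficiently large universal constant. Consider Gauss-QKPs with seeding parameters $\ell,\Lambda$, and suppose that the exact critic is supplied, with $\sigma_Q=r_{\max}\sqrt H$ and $\sigma_Z=0$. Even for $d=1$, an algorithm that gives an $\epsilon$-correct estimate of $\nabla V$ with probability at least $2/3$ on all such instances needs

**a)** $\Omega(Hn_*)$ calls to $O_P$ if it is quantum;

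**b)** $\Omega(Hn_*^2)$ transition queries if it is classical.

The proof is given in Section S1 of the Supplementary Information.

**Corollary 6.2. Exactly quadratic speedup.** In the setting of Theorem 6.3, with or without the critic, the optimal number of episodes is $\tilde\Theta(n_*)$ for quantum algorithms and $\tilde\Theta(n_*^2)$ for classical algorithms.

*Proof.* An episode has $O(H)$ queries, which gives the lower bounds. Since $\Lambda_F=\Lambda$ is admissible, parts a) and c) of Theorem 6.2 both give $\tilde O(n_*)$. Classically, replace Lemma 5.1 in the proof of Theorem 6.1 by coordinatewise median-of-means on $(Y-Y')x$, where $Y'$ is an independent copy of $Y$. Each coordinate has variance at most $2\sigma^2$, so $\tilde O(n_*^2)$ episodes suffice. ∎

Neither term in Theorem 6.2b) can be dropped, since the exact critic makes the second vanish on these instances and the zero critic makes the first vanish. The case $m=h$ shows that the exponent in $H^{3/2}$ is optimal. Theorem 6.3b) also supplies, for the analytical setting, a classical lower bound of the kind asked for by Jerbi et al. (2023, Section 5).

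Our last result shows that the dimension factor cannot be removed by a better mean estimator, and that $\Lambda$ cannot be replaced by $\Lambda_F$ when there is no critic.

**Theorem 6.4. Two dimension barriers.** Let $T=2$, $\gamma=1/2$, $r_{\max}=1$ and $\epsilon\le1/(6d)$. Consider $\epsilon$-correct estimation of $\nabla V$ with probability at least $2/3$ and no critic.

**a)** There is a Gauss-QKP with $\Lambda=2$ for which Theorem 6.2c) uses $\tilde O(1/\epsilon)$ episodes, but the following holds. Suppose an algorithm accesses the dynamics only through a unitary that prepares the on-policy trajectory superposition, and must work for every such unitary. Then it needs $\Omega(\sqrt d/\epsilon)$ calls in the worst case.

**b)** There is a softmax policy with $\Lambda_F\le2$ for which every quantum algorithm needs $\Omega(\sqrt d/\epsilon)$ calls to the oracles of Section 2.2 in the worst case.

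The proof is given in Section S2 of the Supplementary Information.

## 7 Discussion

### 7.1 Costs other than queries

Our results concern queries to a noiseless environment oracle, and we do not optimise gate counts. For the Gauss-QKP, the probing policy is explicit and uses only linear algebra and Gaussian sampling. The general seeding in Lemma 4.1b) is an existence statement, and we do not claim that it can always be sampled efficiently. The average over actions in (5) may also be expensive, although Theorem 6.2c) does not use it.

### 7.2 Scope of the lower bounds

Theorem 6.3 is a worst-case statement with $T$ of order $H$. Particular policies or environments may admit cheaper estimators. The results also concern a single gradient estimate, and do not determine the cost of a complete training run.

## 8 Conclusion

An agent that controls its exploration noise can estimate its policy gradient at a cost set by an operator norm. This removes the action-dimension factor for Gaussian kernel policies and the need for an exact critic, and it gives the optimal worst-case dependence on the horizon. For smooth black-box policies, non-negativity of the action probabilities reduces the horizon factor from $T^2$ to $\sqrt T$.

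## Appendix A. Algorithm pseudo-code

**Algorithm 1. Seeded quantum actor-critic gradient.**

**Input:** a policy with a seeding, a critic $\hat Q$, and $\sigma_Q,\sigma_Z,\Lambda_F,\Lambda,\epsilon,\delta$.

1. Apply Lemma 3.2 to (5), with error $\epsilon/2$ and failure probability $\delta/2$. Call the result $\hat g$.
2. Define $b$, $\eta$ and the policies $\pi^x$ as in Theorem 6.1, with $\sigma=\sigma_Z$ and error $\epsilon/2$.
3. Let $U$ run one episode of $\pi^x$ and compute $Z_{\hat Q}$.
4. Apply Lemma 5.1 to $U$, with error $\eta$ and failure probability $\delta/2$. Call the result $\hat c$.
5. Return $\hat g+b\sqrt{2\Lambda}\,\hat c$.

## Supplementary Information

Both proofs use the fact that computing the parity of $n$ bits with bounded error needs at least $n/2$ quantum queries (Beals et al., 2001). Parity-based reductions also appear in the lower bounds of Cornelissen et al. (2022).

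### S1 Proof of Theorem 6.3

**The environment.** Let $y\in\{\pm1\}^{n\times h}$ be hidden. Put $z_i=\prod_ty_{i,t}$ and $\bar z=\frac1n\sum_iz_i$. A state is a tuple $(i,t,z,w)$, where $t$ is the time, $z$ is a sign, and $w$ is an integer with $|w|\le\min\{m,\max\{0,t-h\}\}$. The initial state is $(i,0,1,0)$ with $i$ uniform. The actions are $\pm1$, and each step increments $t$. In addition:

- for $0\le t<h$, the sign $z$ is multiplied by $y_{i,t+1}$;
- for $h\le t<h+m$, the action is added to $w$;
- for $2h\le t<3h$, the reward is $r_{\max}z\sin(w/\sqrt m)$.

All other rewards are zero. Only $O_P$ depends on $y$, and one call to it can be simulated with two queries to $y$.

**The policy.** Let $E$ be the set of states with $h\le t<h+m$. Use the kernel $\mathbf 1_E(s)\mathbf 1_E(s')$, one centre in $E$, variance $\ell^{-2}$, rounding to the sign, and $\theta=0$. The actions are then uniform and $\psi(s,a)=\sqrt{2/\pi}\,\ell a\mathbf 1_E(s)$. Lemma 4.1a) gives $C(s)=\ell^2\mathbf 1_E(s)$, so $\Lambda=m\ell^2$ is admissible.

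**The gradient.** Let $S$ be a sum of $m$ independent uniform signs. Differentiating $\mathbb E\cos(\alpha S)=\cos^m\alpha$ gives
$$\mathbb E[S\sin(S/\sqrt m)]=m\sin(m^{-1/2})\cos^{m-1}(m^{-1/2})\in[0.4\sqrt m,\sqrt m].$$
Moreover, $\sum_{t=2h}^{3h-1}\gamma^t\in[h/64,h]$, because $\gamma^h\ge1/4$. The REINFORCE identity therefore gives
$$\nabla V=\lambda\bar z,\qquad\lambda=\Theta(r_{\max}H\sqrt\Lambda),$$
where $\lambda$ is known.

**The critic.** The true action-value is zero for $t<h$ by symmetry, and it does not involve $y$ for $t\ge h$. Supplying it therefore reveals nothing about $y$. The advantage vanishes outside $E$. Inside $E$ it is at most $r_{\max}h/\sqrt m$ in absolute value, because the sine is 1-Lipschitz. Hence $\sigma_Q=r_{\max}\sqrt H$ is admissible. The transitions are deterministic, so all temporal-difference errors vanish and $\sigma_Z=0$.

**a)** Take $n=\lfloor\lambda/(2\epsilon)\rfloor$. An $\epsilon$-correct estimate gives $\bar z$ to within $1/(2n)$, and hence exactly. This determines $\prod_iz_i$, the parity of all $nh$ entries of $y$. It therefore requires $\Omega(nh)=\Omega(Hn_*)$ calls.

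**b)** Put $\beta=4\epsilon/\lambda\le1/2$ and $n=\lceil100/\beta^2\rceil$. Compare two hypotheses, under which the $z_i$ are independent with mean $+\beta$ or $-\beta$. In both, each row of $y$ is uniform given its product. By Chebyshev's inequality, $\bar z$ is within $\beta/2$ of its mean with probability at least $0.96$. The algorithm therefore identifies the hypothesis with probability above $0.6$.

A transition query reveals at most one entry of $y$. Given the earlier answers, a new entry is uniform under both hypotheses unless it is the last unread entry of its row. With $n'$ queries, at most $n'/h$ rows are completed. Each contributes $O(\beta^2)$ to the Kullback–Leibler divergence between the transcripts. The chain rule and Pinsker's inequality give $n'=\Omega(h/\beta^2)=\Omega(Hn_*^2)$. ∎

The same proof applies with $m=h$ to the one-qubit policy $\pi_\theta(\pm1|s)=(1\pm\sin\theta)/2$, which has $D=1$ and score $a$ at $\theta=0$. The factor $\sqrt T$ in Theorem 5.1 is therefore optimal as well.

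### S2 Proof of Theorem 6.4

**a)** Use a constant kernel, $N=1$, $A=d$, $\Sigma=I$, coordinatewise rounding to signs, and $\theta=0$. The actions are uniform on $\{\pm1\}^d$, the score is $\sqrt{2/\pi}\,a$, and $\Lambda=2$.

Let $b\in\{\pm1\}^d$ be hidden, and put $\eta=3\epsilon\le1/(2d)$. From a fixed initial state with reward zero, action $a$ leads to state $y\in\{\pm1\}$ with probability $(1+\eta y\langle b,a\rangle)/2$. The reward in that state is $y$. Then $\nabla V=\eta b/\sqrt{2\pi}$, so an $\epsilon$-correct estimate determines $b$.

Let $\phi_b$ be the trajectory superposition, and let $|0\rangle$ be orthogonal to all trajectories. Put
$$w_b=(|0\rangle-\phi_b)/\sqrt2,\qquad U_b=I-2w_bw_b^\dagger .$$
Then $U_b|0\rangle=\phi_b$ and $U_b^{-1}=U_b$. We apply the adversary method (Ambainis, 2002) to this family.

Let $b^j$ be $b$ with its $j$th sign flipped, and put $\Delta_{b,j}=w_{b^j}-w_b$. Relative to the uniform measure on trajectories, $\phi_b$ has amplitude $\sqrt{1+\eta y\langle b,a\rangle}$, and the quantity under the root lies in $[1/2,3/2]$. Flipping $b_j$ therefore changes the amplitude by
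$$-\frac{\eta\,y\,b_ja_j}{\sqrt{1+\eta y\langle b,a\rangle}}+O(\eta^2),$$
uniformly in $a$ and $y$. The functions $a_j$ are orthonormal, so for every $u\in\mathbb C^d$,
$$\Big\|\sum_ju_j\Delta_{b,j}\Big\|=O(\eta+\eta^2\sqrt d)\,\|u\|_2=O(\eta)\|u\|_2 .$$
By duality and Cauchy–Schwarz, every vector $v$ of norm at most 1 in the algorithm's state space satisfies
$$\sum_j\|(\Delta_{b,j}^\dagger\otimes I)v\|=O(\eta\sqrt d).\tag{6}$$

Let $v_b$ be the current state of the algorithm on input $b$, and put $\Phi=\mathbb E_b\sum_j\langle v_b,v_{b^j}\rangle$ with $b$ uniform. Initially $\Phi=d$. At the end $|\Phi|\le(2\sqrt2/3)d$, because different inputs are distinguished with probability at least $2/3$. We have
$$U_{b^j}-U_b=-2\big(\Delta_{b,j}w_{b^j}^\dagger+w_b\Delta_{b,j}^\dagger\big),\qquad\Delta_{b^j,j}=-\Delta_{b,j}.$$
One query changes $\langle v_b,v_{b^j}\rangle$ by $\langle U_bv_b,(U_{b^j}-U_b)v_{b^j}\rangle$, whose absolute value is at most
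$$2\|(\Delta_{b,j}^\dagger\otimes I)U_bv_b\|+2\|(\Delta_{b^j,j}^\dagger\otimes I)v_{b^j}\|.$$
For a controlled query, the same bound holds with each state replaced by its component on which the control is set. Sum over $j$, average over $b$, and relabel $b^j$ as $b$ in the second term. By (6), one query changes $\Phi$ by $O(\eta\sqrt d)$. Hence $\Omega(\sqrt d/\epsilon)$ queries are needed.

**b)** Take $2d$ actions $(j,\pm)$ with softmax features $\pm\sqrt d\,e_j$, and let $\theta=0$. Then $F(s)=I$, so $\Lambda_F\le2$. Put $n=\lfloor1/(4\epsilon\sqrt d)\rfloor\ge1$, and let $y\in\{\pm1\}^{d\times n}$ be hidden. From a fixed initial state with reward zero, action $(j,\pm)$ leads to state $(j,\pm,i)$ with $i$ uniform in $[n]$. The reward in that state is $\pm y_{j,i}$. Thus
$$\partial_jV=\frac1{2\sqrt d}\cdot\frac1n\sum_iy_{j,i}.$$
An $\epsilon$-correct estimate determines every row sum exactly, and hence the parity of all $dn$ entries. Each oracle call can be simulated with two queries to $y$, so $\Omega(dn)=\Omega(\sqrt d/\epsilon)$ calls are needed. ∎
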